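# When Can Rescaling the Objectives Make Every Pareto Point a Saddle Point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Increasing transformations of the objectives preserve Pareto points but not saddle points of the augmented Lagrangian. We ask when a program with a compact outcome set can be rescaled so that the two notions coincide, each objective being entered in one or finitely many continuous scales. For semialgebraic programs this is possible if and only if the subproblems given by a partition of the objectives are stable of degree 1. If the scales must be twice differentiable with positive derivative almost everywhere, the criterion is stability of degree 2 instead. The two criteria agree for convex programs and differ for a polynomial program with three objectives. For two objectives, without semialgebraicity, a suitable rescaling exists if and only if the nondominated set is σ-compact.

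**AMS Subject Classification:** 90C29, 90C26, 14P10

**Key words:** Augmented Lagrangian, Pareto points, Rescaling, Saddle points, Stability

## 1. Introduction

Ehrgott and Wiecek [8, Theorem 5] characterized Pareto points of nonconvex programs as saddle points of Rockafellar's augmented Lagrangian [13], applied to the scalarization of Charnes and Cooper [6]. Their main hypothesis is that the scalarized problem is stable of degree 2. Pareto points depend only on the level sets of the objectives (see, e.g., [3]), whereas stability also depends on the scales in which the objectives are measured. This suggests asking whether a failure of the hypothesis can be cured by a better choice of scales.

The closest earlier work concerns particular smooth transformations. Li [10], Goh and Yang [9], and Li and Biswal [11] convexified nondominated frontiers by powers or exponentials, under differentiability and boundedness assumptions on the frontier. Zarepisheh and Pardalos [15] studied transformations preserving proper efficiency. Neussel and Stein [12] recently weakened the assumptions under which weighted norms attain efficient points. These results give sufficient conditions. We know of no earlier necessary and sufficient condition covering all continuous scales.

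Consider the program
$$\min\{\Phi^q(x),\ q\in\mathcal Q\}\quad\text{subject to }x\in F, \tag{MOP}$$
where $\mathcal Q=\{1,\dots,Q\}$. **Throughout, the outcome set $Y=\Phi(F)$ is nonempty and compact.** Let $E\subset Y$ be the nondominated set and $Y_+=Y+\mathbb R^Q_+$. Vector inequalities are componentwise. We call (MOP) *semialgebraic* if $Y$ is semialgebraic, as it is for polynomial objectives and constraints.

For $x^*\in F$, the augmented Lagrangian [8, (24)] can be written as
$$L_a(x,\eta,r)=\sum_{q\in\mathcal Q}\Big[\Phi^q(x)+\min\{\eta_qu+ru^2:\ u\ge \Phi^q(x)-\Phi^q(x^*)\}\Big].$$
We call $x^*$ a *saddle point* if there are $\eta^*\in\mathbb R^Q$ and $r^*>0$ such that
$$L_a(x^*,\eta,r)\le L_a(x^*,\eta^*,r^*)\le L_a(x,\eta^*,r^*)\qquad\forall x\in F,\ \eta\in\mathbb R^Q,\ r>0 .$$

A *scale* is a continuous, strictly increasing function $h:\mathbb R\to\mathbb R$. It is *regular* if at almost every $a$ one has $h(a+u)=h(a)+cu+O(u^2)$ with some $c>0$. Semialgebraic, convex and concave scales are regular.

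A *rescaling* of (MOP) is a program on $F$ with objectives
$$h_{qj}\circ\Phi^q,\qquad q\in\mathcal Q,\quad j=1,\dots,m_q,$$
where $m_q\ge1$ and the $h_{qj}$ are scales. It is *simple* if all $m_q=1$. Every rescaling has the same level sets and Pareto points as (MOP). It is *exact* if all its Pareto points are saddle points.

In Section 2 we partition the objectives and derive necessary conditions for a semialgebraic program to have an exact rescaling. Section 3 settles the convex semialgebraic case. Section 4 contains the main result, Theorem 5, which settles the general semialgebraic case by means of scales that are differentiable but highly oscillatory. That section also treats arbitrary bicriteria programs. Section 5 concludes.

## 2. Stability and a Partition of the Objective Functions

We first translate the saddle point condition into the outcome space. The lemma is a form of known results on augmented Lagrange multipliers [7, 13].

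**LEMMA 1.** *For $x^*\in F$ and $y^*=\Phi(x^*)$ the following are equivalent.*

1. *$x^*$ is a saddle point.*
2. *There are $k\in\mathbb N$ and $w\in[1,k]^Q$ such that $w\cdot d\ge-k|d|^2$ for all $d\in Y_+-y^*$.*
3. *$y^*\in E$, and there is $w>0$ such that $w\cdot d\ge-O(|d|^2)$ as $d\to0$ in $Y-y^*$.*

*Proof.* We have $L_a(x^*,\eta,r)\le\sum_q y_q^*$, with equality exactly when $\eta\ge0$. Hence statement 1 means that, for some $\eta\ge0$ and $r>0$,
$$\mathbf 1\cdot d+\eta\cdot u+r|u|^2\ge0\qquad\text{whenever } d\in Y-y^*,\ u\ge d. \tag{1}$$
This gives statement 2 with $w=\mathbf 1+\eta$. If some $y\in Y$ dominated $y^*$, then $d=\varepsilon(y-y^*)$ would violate statement 2 for small $\varepsilon>0$. Thus 2 implies 3.

Assume statement 3, normalized so that $w\ge2\cdot\mathbf 1$, with implied constant $C$. Put $\eta=w-\mathbf 1$ and $e=u-d\ge0$. Since $Y$ is compact and $y^*\in E$, both $d$ and $e$ tend to $0$ with $u$. For small $u$, the left side of (1) is therefore
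$$w\cdot d+\eta\cdot e+r|u|^2\ge(r-2C)|u|^2+|e|-2C|e|^2,$$
which is nonnegative if $r\ge2C$. For the remaining $u$, (1) holds with $r$ large enough, because $Y$ is bounded. □

Let $E_k$ be the set of $y^*\in Y$ satisfying statement 2 with a given $k$. Each $E_k$ is compact, and the outcomes of saddle points form the set $\bigcup_kE_k$.

As in the reduced programs of [8, Section 3], we may keep a set $J\subset\mathcal Q$ of objectives as constraints:
$$\min\{\Phi^q(x),\ q\notin J\}\quad\text{subject to }x\in F,\quad \Phi^q(x)\le y_q^*,\ q\in J. \tag{2}$$
We say that $y^*\in E$ is *stable of degree $p\in(1,2]$ relative to $J$* if there is $w>0$ such that
$$w\cdot d\ge-O(|d|^p)\quad\text{as }d\to0\text{ in }D_J(y^*):=\{d\in Y_+-y^*:\ d_J=0\}.$$
For degree $1$, replace $O(|d|^p)$ by $o(|d|)$. Stability is preserved when $J$ grows, and it is trivial for $J=\mathcal Q$.

A finite set $T\subset\mathbb R$ partitions the objectives at $y^*$ into $J_T(y^*)=\{q:y^*_q\in T\}$ and its complement. For $p=1,2$ we consider the following condition on the original program.

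**CONDITION $(S_p)$.** There is a finite set $T$ such that every $y^*\in E$ is stable of degree $p$ relative to $J_T(y^*)$.

**THEOREM 1.** *Let (MOP) be semialgebraic. If it has an exact rescaling, then $(S_1)$ holds. If it has an exact rescaling with regular scales, then $(S_2)$ holds.*

A scale may have derivative zero almost everywhere, so the first assertion does not follow from the chain rule. We prove it by averaging along an arc of nondominated points.

*Proof.* **Step 1: an unstable arc.** Suppose that $(S_p)$ fails. Let $B_J$ be the semialgebraic set of points of $E$ that are not stable of degree $p$ relative to $J$. Partition $E$ into finitely many pieces, each contained in or disjoint from every $B_J$, and each a point or the image of an open cube under a semialgebraic analytic diffeomorphism [4, Section 2.9]. Let $T$ consist of the values of those coordinates that are constant on a piece.

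Some $y^*$ belongs to $B_{J_T(y^*)}$. Let $J$ be the set of coordinates constant on its piece, and put $I=\mathcal Q\setminus J$. Since $J\subset J_T(y^*)$, the piece lies in $B_J$. In particular $I\neq\emptyset$.

By analyticity, the coordinates in $I$ have nonzero differentials at a common point of the piece. Hence $B_J$ contains a semialgebraic analytic arc $\gamma(t)$, defined on an open interval, with $\gamma_J$ constant and $\gamma_i'\neq0$ for $i\in I$. Put
$$Z=\{y_I:\ y\in Y_+,\ y_J=\gamma_J\}.$$
This set is closed and semialgebraic, and $Z+\mathbb R^I_+=Z$.

Given an exact rescaling and a parameter $\tau$, Lemma 1 yields $k$ and $\lambda_{ij}>0$ such that
$$\sum_{i\in I,\,j}\lambda_{ij}\Delta_{ij}\ge-k\sum_{i\in I,\,j}\Delta_{ij}^2\quad\forall y\in Z,\qquad \Delta_{ij}=h_{ij}(y_i)-h_{ij}(\gamma_i(\tau)). \tag{3}$$
If the scales are regular, then for almost every $\tau$ they all have the required expansions at the points $\gamma_i(\tau)$. Then (3) gives stability of degree 2 relative to $J$, a contradiction when $p=2$.

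From now on let $p=1$, and let the scales be arbitrary.

**Step 2: tangent cones.** Put $\delta(t,s,v)=\operatorname{dist}(\gamma_I(t)+sv,Z)/s$ for $s>0$. The tangent cone to $Z$ at $\gamma_I(t)$ is
$$K(t)=\{v:\ \liminf_{s\downarrow0}\delta(t,s,v)=0\}.$$
Its dual cone $K(t)^*$ lies in $\mathbb R_+^I$, and stability of degree 1 means that $K(t)^*$ contains a positive vector. So for each $t$ some coordinate vanishes on the whole convex cone $K(t)^*$. By semialgebraicity we can shorten the arc so that, for one index $i_0$,
$$w_{i_0}=0\qquad\text{for all }t\text{ and all }w\in K(t)^*. \tag{4}$$

For fixed $v$, the function $\delta$ is bounded, continuous and semialgebraic in $(t,s)$. Its cluster values at a point $(\tau,0)$ form an interval. The frontier of its graph has dimension at most one [4, Section 2.8], so this interval is a single point for all but finitely many $\tau$.

Apply this to all rational $v$, and note that $\delta$ is 1-Lipschitz in $v$. For $\tau$ outside a countable set we obtain
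$$\delta(t,s,v)\to0\quad\text{as }(t,s)\to(\tau,0),\qquad\text{for every }v\in K(\tau). \tag{5}$$

**Step 3: the choice of $\tau$.** Let $\sigma_i=\operatorname{sign}\gamma_i'$ and
$$N(t)=\sum_{i\in I,\,j}\sigma_ih_{ij}(\gamma_i(t)).$$
The function $N$ is continuous and strictly increasing. The functions $\psi_{ij}=\sigma_ih_{ij}\circ\gamma_i\circ N^{-1}$ are strictly increasing and 1-Lipschitz. Thus $N^{-1}$ and all $\psi_{ij}$ have finite derivatives almost everywhere, and $\psi'_{i_0,1}>0$ on a set of positive measure.

Choose $\tau$ satisfying (5) such that these properties hold at $N(\tau)$. Put
$$c_i=\sum_j\lambda_{ij}\psi_{ij}'(N(\tau)),$$
so that $c\ge0$ and $c_{i_0}>0$. Subtracting a constant from $N$, assume $N(\tau)=0$. Then (3) gives
$$\sum_{i\in I}c_i\sigma_iN(t_i)\ge-o\big(\max_i|N(t_i)|\big)\quad\text{if }(\gamma_i(t_i))_{i\in I}\in Z\text{ and all }t_i\to\tau. \tag{6}$$
Taking all $t_i$ equal, on either side of $\tau$, shows that $\sum_ic_i\sigma_i=0$.

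Let $M(\rho)=N(\tau+\rho)-N(\tau-\rho)$. Since $N^{-1}$ has a finite derivative at $N(\tau)$, the ratio $M(\rho)/\rho$ is bounded away from zero for small $\rho$. Consequently
$$M(4\rho)\le5M(\rho) \tag{7}$$
along a sequence $\rho\downarrow0$. Otherwise we would have $M(4^{-n}\rho_0)=O(5^{-n})$ for some $\rho_0>0$.

**Step 4: averaging.** Fix $v\in K(\tau)$ and $\varepsilon>0$, and set $b_i=(v_i+2\varepsilon)/\gamma_i'(\tau)$. For $(t,s)$ near $(\tau,0)$, (5) gives $\gamma_I(t)+s(v+\varepsilon\mathbf 1)\in Z$. Hence the larger vector $(\gamma_i(t+sb_i))_{i\in I}$ also belongs to $Z$.

Fix $\kappa>0$ with $\kappa\max_i|b_i|\le1$, and put $s=\kappa\rho$. By (6), uniformly for $|t-\tau|\le2\rho$,
$$\sum_ic_i\sigma_i\,[N(t+sb_i)-N(t)]\ge-o(M(4\rho)). \tag{8}$$
Let $\chi(t)=\max\{0,\,2-|t-\tau|/\rho\}$. Fubini's theorem gives
$$\int\chi(t)[N(t+sb_i)-N(t)]\,dt=\int\!\!\int_{\theta-sb_i}^{\theta}\chi(t)\,dt\,dN(\theta)=sb_i\int\chi\,dN+R_i,$$
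where $|R_i|\le s^2b_i^2M(4\rho)/\rho$ because $\chi$ is $(1/\rho)$-Lipschitz.

Integrate (8) against $\chi(t)\,dt$, which has mass $4\rho$, and divide by $s\int\chi\,dN\ge\kappa\rho M(\rho)$. Letting $\rho\downarrow0$ along (7), we obtain
$$\sum_ic_i\sigma_ib_i\ge-5\kappa\sum_ic_ib_i^2 .$$
Now let $\kappa\downarrow0$ and then $\varepsilon\downarrow0$. This yields $\sum_ic_iv_i/|\gamma_i'(\tau)|\ge0$ for every $v\in K(\tau)$. Since $c_{i_0}>0$, it contradicts (4). □

We next show that a single scale absorbs the constraints of (2). We need an exponent that is uniform over a family.

**LEMMA 2.** *For every semialgebraic function $f(a,s)$, $0<s<1$, there is $\varepsilon>0$ such that $f(a,s)=O(s^\varepsilon)$ for each $a$ with $\lim_{s\downarrow0}f(a,s)=0$. The implied constant may depend on $a$.*

*Proof.* The graph of $f(a,\cdot)$ lies in a plane algebraic curve whose degree is bounded independently of $a$. Hence the leading Puiseux exponent at $0$, if the germ is nonzero, has bounded denominator. □

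The roots in the following proof play the same role as in exact penalties with fractional exponents [14].

**THEOREM 2.** *Let (MOP) be semialgebraic and satisfy $(S_1)$. There are a semialgebraic scale $g$, applied componentwise, and $p\in(1,2]$ such that every $z^*\in g(E)$ admits $w'>0$ with*
$$w'\cdot e\ge-O(|e|^p)\quad\text{as }e\to0\text{ in }g(Y)-z^*. \tag{9}$$
*If $(S_2)$ holds, one can take $p=2$, and then $g\circ\Phi$ is a simple exact rescaling.*

*Proof.* Take $T$ from the condition. For $y^*\in E$ let $J=J_T(y^*)$, let $I=\mathcal Q\setminus J$, and let $w$ be the vector given by stability. The three functions
$$\max\{|y-y^*|:\ y\in Y,\ y\le y^*+s\mathbf 1\},$$
$$\max\{\operatorname{dist}(y,\{y'\in Y:y'_J\le y_J^*\}):\ y\in Y,\ y_J\le y_J^*+s\mathbf 1\},$$
$$\max\{-w\cdot d/s:\ d\in D_J(y^*),\ |d|\le s\}$$
are semialgebraic in $(y^*,w,s)$. They tend to $0$ with $s$, the first two by compactness and the third by stability. Choose a common exponent $\varepsilon\in(0,1)$ by Lemma 2. Put $p=1+\varepsilon$, or $p=2$ under $(S_2)$.

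Let $d\to0$ in $Y-y^*$, and let $d^+$ be its positive part. The first function gives
$$|d|=O(|d^+|^\varepsilon). \tag{10}$$
The second gives $d'\in Y-y^*$ with $d_J'\le0$ and $|d-d'|=O(|d_J^+|^\varepsilon)$. Since $(d'_I,0)\in D_J(y^*)$, we get
$$w_I\cdot d_I\ge-O(|d_I|^p+|d_J^+|^\varepsilon). \tag{11}$$

Fix an integer $k\ge2/\varepsilon$. Between consecutive elements $a<b$ of $T$ define
$$g(a+(b-a)u)=g(a)+1-(1-u^{1/k})^k,\qquad0\le u\le1 .$$
Extend $g$ continuously by a $k$th root to the right of $T$ and by a reflected $k$th power to the left. If $T=\emptyset$, take the identity. Then $g$ is analytic with positive derivative outside $T$, and for $a\in T$,
$$g(a+u)-g(a)\asymp u^{1/k},\qquad g(a)-g(a-u)\asymp u^k\qquad(u\downarrow0).$$

Put $e=g(y^*+d)-g(y^*)$. Then $|d_I|=O(|e|)$ and $|d_J^+|=O(|e|^k)$, so (10) gives $|d|=O(|e|^\varepsilon)$. Hence, for $q\in J$,
$$e_q\ge-O(|d|^k)\ge-O(|e|^2).$$
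For $i\in I$ we have $e_i=g'(y_i^*)d_i+O(|e|^2)$. Thus (11) yields (9) with $w_i'=w_i/g'(y_i^*)$ for $i\in I$ and $w_q'=1$ for $q\in J$. The last assertion follows from Lemma 1. □

## 3. Convex Problems

In this section $F$ and all objectives are convex. The two degrees of stability then coincide.

**THEOREM 3.** *For a convex semialgebraic (MOP) the following are equivalent.*

1. *There is an exact rescaling.*
2. *There is a simple exact rescaling with a semialgebraic scale.*
3. *There is a finite set $T$ such that every Pareto point $x^*$ minimizes a sum, with positive weights, of the objectives of (2) over its feasible set, where $y^*=\Phi(x^*)$ and $J=J_T(y^*)$.*

*Proof.* The set $D_J(y^*)$ is convex and contains $0$. Stability of degree 1 therefore gives $w\cdot d\ge0$ on the whole set. Hence $(S_1)$, $(S_2)$ and statement 3 are equivalent. Apply Theorems 1 and 2. □

**EXAMPLE 1.** Let $F$ be the unit ball of $\mathbb R^Q$, $Q\ge2$, and let $\Phi^q(x)=x_q$. The Pareto points are the nonpositive unit vectors. Those with a zero coordinate are not saddle points. However, statement 3 holds with $T=\{0\}$ and weights $-x_q^*$, so an exact rescaling exists.

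**EXAMPLE 2.** Minimize the squared distances to $(-1,0)$, $(1,0)$ and $(0,1)$ over the disc $|x|\le2$. The points $(t,0)$, $0<t<1$, are Pareto points, and all three objectives are strictly monotone in $t$. For any finite $T$, all but finitely many of these points have $J_T=\emptyset$.

Moving from $(t,0)$ to $(t,s)$ changes the outcome by $(s^2,s^2,s^2-2s)$, which rules out stability of degree 1. Thus this strictly convex quadratic program has no exact rescaling, however irregular the scales.

## 4. Nonconvex Problems

Without convexity, a gap remains between the exponent $p>1$ of Theorem 2 and the exponent $2$ of Lemma 1. The next lemma closes it. Its conclusion is impossible for $C^2$ functions, since the left side of (12) would then be $O(|\theta-t|^2)$.

The proof distributes frequencies among coordinates as in Assouad's embedding theorem [2], and it splits products by frequency as in Bony's paraproduct [5]. A related phenomenon is the existence of vertical curves of dimension greater than two in the Heisenberg group [1].

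**LEMMA 3.** *Let $1<1+\alpha<\nu<2$. There are $c>0$, functions $U_1,\dots,U_n\in C^{1,\alpha}(\mathbb R)$ with bounded derivatives, and bounded functions $a_1,\dots,a_n$ such that*
$$\sum_{j=1}^na_j(t)\,[U_j(\theta)-U_j(t)]\ge c\,|\theta-t|^\nu\qquad\text{whenever }|\theta-t|\le1. \tag{12}$$

*Proof.* Put $\beta=\nu-1-\alpha\in(0,1)$, and write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ for complex numbers. For $k\ge0$ let
$$P_k(t)=2^{-k\beta}e^{\mathrm i2^kt},\qquad Z_k(t)=2^{-k(1+\alpha)}e^{\mathrm i2^kt}.$$
Fix an integer $m$, to be chosen below. All double sums run over pairs $k\equiv l\pmod m$. With $\delta=\theta-t$, define
$$G_{kl}=\begin{cases}
2^{-k\nu}-\langle P_k(t),Z_k(\theta)\rangle,&k=l,\\
\langle P_k(\theta)-P_k(t),Z_l(\theta)\rangle-\delta\langle P_k'(t),Z_l(t)\rangle,&k<l,\\
-\langle P_k(t),Z_l(\theta)-Z_l(t)-\delta Z_l'(t)\rangle,&k>l,
\end{cases}$$
and let $G(t,\theta)=\sum G_{kl}$. Note that $G(t,t)=0$.

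We first check that $G$ has the form of the left side of (12). Let $P^{(r)}$ and $Z^{(r)}$ be the sums of the $P_k$ and of the $Z_k$ over $k\equiv r\pmod m$. Put
$$V=\sum_{k<l}\langle P_k,Z_l\rangle,\qquad L=\sum_{k>l}\langle P_k,Z_l'\rangle-\sum_{k<l}\langle P_k',Z_l\rangle.$$
The terms of these double series are bounded by $2^{-k\beta-l\alpha}$, so all the series converge absolutely and uniformly. Collecting terms gives
$$G(t,\theta)=V(\theta)-\sum_{r=0}^{m-1}\langle P^{(r)}(t),Z^{(r)}(\theta)\rangle+L(t)\,\theta+(\text{a function of }t).$$
Take as the $U_j$ the identity, $V$, and the real and imaginary parts of the $Z^{(r)}$. Their coefficients are bounded. Each of $V$ and $Z^{(r)}$ is a series in $l$ whose $l$th term has first derivative $O(2^{-l\alpha})$ and second derivative $O(2^{l(1-\alpha)})$. Its derivative is therefore bounded and $\alpha$-Hölder.

We now bound $G$ from below. The diagonal terms $G_{kk}=2^{-k\nu}(1-\cos2^k\delta)$ are nonnegative. For $0<|\delta|\le1$, choosing $k$ with $1\le2^k|\delta|<2$ gives
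$$\sum_kG_{kk}\ge2^{-\nu}(1-\cos1)\,|\delta|^\nu. \tag{13}$$

Let $\omega(x)=\min\{x^2,|x|\}$, so that $|e^{\mathrm ix}-1-\mathrm ix|\le2\omega(x)$. For $k>l$ this gives
$$|G_{kl}|\le2\cdot2^{-(k-l)\beta}\,2^{-l\nu}\omega(2^l\delta).$$
For $k<l$ write
$$G_{kl}=\langle P_k(\theta)-P_k(t)-\delta P_k'(t),Z_l(\theta)\rangle+\delta\langle P_k'(t),Z_l(\theta)-Z_l(t)\rangle.$$
Using $\omega(2^k\delta)\le2^k|\delta|\min\{1,2^l|\delta|\}=2^{k-l}\omega(2^l\delta)$, we obtain
$$|G_{kl}|\le4\cdot2^{-(l-k)(1-\beta)}\,2^{-l\nu}\omega(2^l\delta).$$
Since $1<\nu<2$, splitting the sum at $2^l|\delta|=1$ shows that $\sum_l2^{-l\nu}\omega(2^l\delta)\le C_\nu|\delta|^\nu$. Therefore
$$\sum_{k\ne l}|G_{kl}|\le C_\nu|\delta|^\nu\sum_{j\ge1}\big(2\cdot2^{-jm\beta}+4\cdot2^{-jm(1-\beta)}\big).$$
For large $m$ this is at most half of the right side of (13). □

The resulting scales do not depend on the program.

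**THEOREM 4.** *Let $1<1+\alpha<p\le2$. There are finitely many scales $H_j\in C^{1,\alpha}(\mathbb R)$, with $\frac12\le H_j'\le\frac32$, that have the following property for every (MOP) with compact outcome set. If $x^*$ is a Pareto point and, for some $w>0$,*
$$w\cdot d\ge-O(|d|^p)\quad\text{as }d\to0\text{ in }Y-\Phi(x^*),$$
*then $x^*$ is a saddle point of the rescaling $(H_j\circ\Phi^q)_{q,j}$.*

*Proof.* Apply Lemma 3 with $\nu\in(1+\alpha,p)$. After multiplying by small constants and decreasing $c$, we may assume $|U_j'|\le\frac12$ and $|a_j|<1/n$. Take the $2n$ scales and positive weights
$$H_j^\pm(\theta)=\theta\pm U_j(\theta),\qquad\lambda_j^\pm(t)=\tfrac12\big(\tfrac1n\pm a_j(t)\big).$$
For $y^*=\Phi(x^*)$ and small $d\in Y-y^*$, (12) gives
$$\sum_{q,j,\pm}w_q\lambda_j^\pm(y_q^*)\,[H_j^\pm(y_q^*+d_q)-H_j^\pm(y_q^*)]\ge w\cdot d+c\sum_qw_q|d_q|^\nu\ge0,$$
because $\nu<p$. The rescaling maps $Y$ homeomorphically onto the new outcome set, so statement 3 of Lemma 1 holds there. □

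We can now state the main result.

**THEOREM 5.** *Let (MOP) have a compact semialgebraic outcome set.*

1. *An exact rescaling exists if and only if $(S_1)$ holds.*
2. *An exact rescaling with regular scales exists if and only if $(S_2)$ holds. It can then be chosen simple and semialgebraic.*

*Proof.* Necessity is Theorem 1, and sufficiency in statement 2 is Theorem 2. Under $(S_1)$, take $g$ and $p$ from Theorem 2 and apply Theorem 4 to $g\circ\Phi$. The scales $H_j\circ g$ give an exact rescaling. □

**EXAMPLE 3.** Consider
$$\min\{x_1+x_2^3,\ \ x_1-x_2^3,\ \ -x_1-x_2^4\}\quad\text{subject to }0\le x_1\le1,\ |x_2|\le\tfrac12 .$$
We show that this program has an exact rescaling, but none with regular scales and none that is simple.

*Existence.* The function
$$\phi(y)=y_3+\tfrac12(y_1+y_2)+\big|\tfrac12(y_1-y_2)\big|^{4/3}$$
is of class $C^{1,1/3}$ and vanishes on $Y$. Its gradient is positive on the slab $|y_1-y_2|\le\frac14$, which contains $Y$. Hence every feasible point is a Pareto point and satisfies the hypothesis of Theorem 4 with $p=4/3$. Exact rescalings of class $C^{1,\alpha}$ therefore exist for every $0<\alpha<1/3$.

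*Regular scales fail.* At a point $(t,0)$, the outcome changes $(\pm u^3,\mp u^3,-u^4)$ add up to $(0,0,-2u^4)$. They exclude stability of every degree $p>4/3$ relative to $\emptyset$. All objectives are strictly monotone in $t$, so $(S_2)$ fails. By Lemma 1, the same observation excludes $C^{1,\alpha}$ scales with positive derivative for $\alpha>1/3$. Thus the range of $\alpha$ in Theorem 4 is sharp here, up to its endpoint.

*Simple rescalings fail.* Suppose that $(h_1,h_2,h_3)$ is exact. By Baire's theorem, one set $E_k$ of the rescaled program contains the outcomes of $(t,0)$ for all $t$ in a compact interval $U\subset(0,1)$ of positive length.

Fix an interior point $t_0$ of $U$, take a small $s_0>0$, and put
$$s_{n+1}=s_n+s_n^{4/3},\qquad t_{n+1}=t_n-s_{n+1}.$$
Stop at the first index $\ell$ with $s_\ell\ge\sigma$, where $\sigma$ is small and fixed. Since $s_{n+1}^{2/3}-s_n^{2/3}\ge s_n/2$, the adjacent intervals $[t_n,t_n+s_n]$, $n\le\ell$, have total length $O(\sigma^{2/3})$, uniformly in $s_0<\sigma$. For small $\sigma$ they lie in $U$, and the increments $a_n,b_n$ of $h_1,h_2$ over them are at most $1/(2k)$.

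The set $Y_+$ contains $(t_n+s_n,\,t_{n+1},\,-t_n)$ and $(t_{n+1},\,t_n+s_n,\,-t_n)$, as the feasible points $(t_n-s_n^{4/3},\pm s_n^{1/3})$ show. Statement 2 of Lemma 1 at $(t_n,0)$ gives
$$w_2b_{n+1}(1-kb_{n+1})\le w_1a_n(1+ka_n),\qquad w_1a_{n+1}(1-ka_{n+1})\le w_2b_n(1+kb_n).$$
Multiplying the two inequalities cancels the weights, and iteration yields
$$a_\ell b_\ell\le a_0b_0\exp\Big(3k\sum_{n\le\ell}(a_n+b_n)\Big)\le C\,a_0b_0,$$
with $C$ independent of $s_0$. As $s_0\downarrow0$ the right side tends to zero. The left side stays bounded away from zero, since $s_\ell\ge\sigma$. This is a contradiction.

For two objectives, semialgebraicity can be dropped and the only obstruction is topological.

**THEOREM 6.** *For $Q=2$ and compact $Y$ the following are equivalent.*

1. *There is an exact rescaling.*
2. *There is a simple exact rescaling.*
3. *$E$ is a countable union of compact sets.*

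*Proof.* Clearly 2 implies 1. Statement 1 implies 3, because $E$ is then homeomorphic to the set $\bigcup_kE_k$ of the rescaled program. Assume now that $E=\bigcup_nK_n$ with $K_n$ compact and increasing.

**Step 1.** We construct continuous nondecreasing functions $f_1,f_2$ such that, for every $y\in E$,
$$f_1(y_1)+f_2(y_2)=0,\qquad f_q(u)<f_q(y_q)\quad\text{for }u<y_q,\ q=1,2. \tag{14}$$
It suffices to find, for given $y^*\in E$, $q$ and $u<y_q^*$, a pair bounded by $1$ that satisfies the equation on $E$ and this one strict inequality. Indeed, the inequality is an open condition on $(y^*,u)$. Countably many pairs then cover all cases, and we add them with summable positive weights.

By symmetry let $q=1$, and put $D=\{y_1:y\in E,\ u<y_1\le y_1^*\}$.

If $D$ is uncountable, the corresponding σ-compact part of $E$ carries a nonatomic probability measure $\mu$. Take $f_1(s)=\mu\{y_1<s\}$ and $f_2(s)=-\mu\{y_2>s\}$. These functions have the required properties, because the two coordinates order $E$ strictly and in opposite ways.

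Suppose that $D$ is countable. Let $\varphi(s)=\min\{y_2:y\in Y,\ y_1\le s\}$, with $\min\emptyset=+\infty$. On $(u,y_1^*]$ this function takes only the values $\varphi(u)$ and $\varphi(c)$, $c\in D$. Moreover, $\varphi(c)<\varphi(s)$ whenever $c\in D$ and $s<c$.

If every point of $D$ were a limit of $D$ from the left, then $\overline D$ would be perfect. There would be uncountably many limits of $D$ from the left, and $\varphi$ would be injective on them, which is impossible. So there are $c\in D$ and $c'\in[u,c)$ with $(c',c)\cap D=\emptyset$.

Every $y\in E$ now satisfies either $y_1\le c'$ and $y_2\ge\varphi(c')$, or $y_1\ge c$ and $y_2\le\varphi(c)$. Let $f_1$ rise from $0$ to $1$ on $[c',c]$. Let $f_2$ rise from $-1$ to $0$ on a compact interval between $\varphi(c)$ and $\varphi(c')$. This completes the proof of (14).

**Step 2.** We make the functions strictly increasing. List the maximal intervals of constancy of $f_1$, with endpoints $-\infty\le a_k<b_k\le\infty$, $k\ge1$. By (14), $(a_k,b_k]$ contains no first coordinate of a point of $E$. Compactness therefore gives $\delta_k\in(0,1]$ such that
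$$f_1(y_1)-f_1(b_k)\ge\delta_k\qquad\text{for all }y\in K_k\text{ with }y_1\ge b_k.$$
Let $\rho_k:\mathbb R\to[0,1]$ be continuous, strictly increasing on $(a_k,b_k)$, and constant on each side of this interval. Then
$$h_1=f_1+\sum_k2^{-k}\delta_k^2\rho_k$$
is a scale. Define $h_2$ in the same way.

Fix $y^*\in K_n$, and let $\Delta$ denote increments from $y^*$ to $y\in Y$. We can have $\Delta\rho_k<0$ only if $y_1<b_k<y_1^*$. For $y$ near $y^*$ this forces $k\ge n$, and then $\delta_k\le|\Delta f_1|\le|\Delta h_1|$. Hence $\Delta h_1\ge\Delta f_1-(\Delta h_1)^2$, and likewise for $h_2$.

Every point of $Y$ lies above a point of $E$, so (14) gives $\Delta f_1+\Delta f_2\ge0$. Thus $\Delta h_1+\Delta h_2\ge-|\Delta h|^2$ near $y^*$, and Lemma 1 applies. □

**EXAMPLE 4.** Let $\psi\ge0$ be a $C^\infty$ function on $[0,1]$ that is positive exactly on the gaps of odd generation of the Cantor set. Minimize $x$ and $-\int_0^x\psi$ over $[0,1]$. The Pareto set meets the Cantor set in the complement of a countable dense subset, namely the right endpoints of the gaps of even generation. By Baire's theorem it is not σ-compact. So even a smooth bicriteria program in one variable may have no exact rescaling.

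## 5. Conclusion

For programs with a compact outcome set, we have determined when rescaling makes the saddle point characterization of [8] valid at every Pareto point, both in the semialgebraic case and in the case of two objectives. In the semialgebraic case, regular scales achieve exactly what is achieved by treating objectives as constraints at finitely many values. Arbitrary scales, finitely many per objective, also lower the required stability from degree 2 to degree 1, and they can do no more.

We have not characterized *simple* exact rescalings of nonconvex programs with three or more objectives. Example 3 shows that $(S_1)$ is not sufficient for them. The same example, with each objective listed sufficiently many times, shows that $(S_2)$ is not necessary.
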